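# Circulant Preconditioned Conjugate Gradients in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_n$ be the Hermitian Toeplitz matrices generated by a positive function $f$ in the Wiener class. With the circulant preconditioner of Strang, of T. Chan or of R. Chan, the conjugate gradient method is known to converge superlinearly in the $l_2$ norm, uniformly in $n$ and in the initial error. We ask whether it does so in the other $l_p$ norms. We prove that it always does for $1\le p\le2$, and that for $2<p<\infty$ it does if and only if $f$ is Hölder continuous. In the maximum norm, convergence can be delayed even for Hölder continuous $f$. The delay is always $o(\log n)$ steps. If $f$ also has Hölder exponent $\alpha$, the delay is at most $(1+o(1))\log\log n/\log\frac1{1-2\alpha}$ for $\alpha<\frac12$, at most $(1+o(1))\log^*n$ for $\alpha=\frac12$, and absent for $\alpha>\frac12$. These bounds are sharp: for suitable $f$, suitable initial errors and infinitely many $n$, the error grows exponentially throughout such a delay.

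**Abbreviated Title.** Toeplitz Systems in the Maximum Norm

**Key words.** Toeplitz matrix, circulant preconditioner, conjugate gradient method, maximum norm, Hölder continuity

**AMS(MOS) subject classifications.** 65F10, 65F08, 47B35

## 1. Introduction.

This paper concerns the accuracy of the individual entries of the iterates when a Hermitian Toeplitz system $A_nx=b$ is solved by preconditioned conjugate gradients in exact arithmetic. The entries of $A_n$ are the Fourier coefficients of a positive function $f$ in the Wiener class. Such systems are well conditioned in every $l_p$ norm, uniformly in $n$. This goes back to Baxter [1]; see also Gröchenig, Rzeszotnik and Strohmer [8] on finite sections in $l_p$. Those results concern the exact solution and not the iteration.

Circulant preconditioning was proposed by Strang [10] and analyzed for real symmetric matrices by R. Chan and Strang [3]. In [2], R. Chan treated the Hermitian case. He proved superlinear convergence for Strang's circulant $S_n$, for the circulant $T_n$ of T. Chan [7], and for a third circulant $R_n$. He also obtained a factorial rate for smooth $f$. R. Chan and Yeung later gave rates for Hölder continuous $f$ [6], and treated continuous $f$ and circulants built from summation kernels [4, 5].

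Two of the results in [2] hold in the $l_1$ and $l_\infty$ norms. The matrix $A_n-S_n$ is small in these norms apart from a term of bounded rank, and $S_n$ is a nearest Hermitian circulant to $A_n$ in both. However, the convergence bounds in [2], like all later ones known to us, are in the energy norm or the equivalent $l_2$ norm. Converting them to $l_1$ or $l_\infty$ costs a factor $\sqrt n$. It is therefore natural to ask whether the iteration converges superlinearly, uniformly in $n$, in the norms for which $S_n$ is optimal.

After some preparation in §2, we show in §3 that the answer is yes in $l_p$ for $1\le p\le2$. It is also yes for $2<p<\infty$ if $f$ is Hölder continuous, and for $p=\infty$ if the coefficients satisfy $\sum|k|^\gamma|a_k|<\infty$ for some $\gamma>0$. In §4 we prove that Hölder continuity is necessary for every $p>2$. Without it, and for generic data in $l_p$, any fixed number of conjugate gradient steps tend to steps of the stationary iteration as $n\to\infty$. That iteration may diverge.

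In §5 we bound the number of steps by which convergence in the maximum norm can be delayed, and in §6 we show that the bounds are sharp. The results are collected in Table 1. In §7 we give an explicit system, with the vector of all ones as right hand side, for which the error grows.

## 2. The Preconditioned Matrix in the $l_p$ Norms.

Throughout, $f(\theta)=\sum_k a_ke^{-ik\theta}$ is positive, $\|f\|_W\equiv\sum|a_k|<\infty$, and $A_n=A_n(f)=(a_{i-j})_{0\le i,j<n}$. For $0<\alpha\le1$ we write $f\in\mathrm{Lip}_\alpha$ if
$$[f]_\alpha\equiv\sup_{\theta\ne\theta'}\frac{|f(\theta)-f(\theta')|}{|\theta-\theta'|^\alpha}<\infty .$$
We call $f$ Hölder continuous if this holds for some $\alpha$. The classical facts on Fourier series used below are in Zygmund [13].

Let $Z_n$ be the cyclic downward shift. The three preconditioners of [2] have the form
$$C_n=C_n(f)=\sum_k w(k/n)\,a_kZ_n^k ,$$
cf. [4], with the following weights.

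- For $S_n$, $w(x)$ is $1$, $\frac12$ or $0$ according as $|x|$ is less than, equal to or greater than $\frac12$.
- For $R_n$, $w(x)$ is $1$ if $|x|<1$ and $0$ otherwise.
- For $T_n$, $w(x)=\max(1-|x|,0)$.

We fix any one of the three and put
$$B_n=A_n-C_n,\qquad K_n=C_n^{-1}B_n=C_n^{-1}A_n-I .$$
The letter $c$ denotes positive constants that do not depend on $n$, on the step number $q$ or on the vectors involved. They may depend on $f$ and on fixed exponents such as $p$ and $\alpha$. Other dependence is shown by a subscript.

For $g=\sum g_ke^{-ik\theta}$ in the Wiener class, let $\Omega_n(g)=\sum g_kZ_n^k$. This is the circulant with eigenvalues $g(2\pi j/n)$. Both $A_n(g)$ and $\Omega_n(g)$ have $l_p$ norm at most $\|g\|_W$ and $l_2$ norm at most $\max|g|$. Let $\chi_N$ be the projection onto the first $N$ and the last $N$ coordinates, with $\chi_N=I$ if $2N\ge n$. Set
$$W_n^{(N)}=B_n-\chi_NB_n\chi_N,\qquad \tau(N)=\sum_k\min(1,|k|/N)\,|a_k| .$$
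Note that $\tau(N)\to0$. The first lemma is a variant of the splittings in [2] and [6].

**Lemma 1.** *There are $n_*\ge3$ and $\kappa\ge1$ such that, for $n\ge n_*$ and $1\le p\le\infty$, the matrix $C_n$ is positive definite, $\|C_n^{\pm1}\|_p\le c$ and $\|K_n\|_p\le\kappa$. For all $N\ge1$,*
$$\|W_n^{(N)}\|_p\le6\tau(N).\tag{1}$$
*If $f\in\mathrm{Lip}_\alpha$, then also*
$$\|W_n^{(N)}\|_2\le cN^{-\alpha}\log 2N.\tag{2}$$

**Proof:** Since $0\le1-w(x)\le\min(1,2|x|)$, we have
$$\|C_n-\Omega_n(f)\|_p\le\tau(n/2).\tag{3}$$
By Wiener's lemma, $\|1/f\|_W<\infty$. As $\Omega_n(f)^{-1}=\Omega_n(1/f)$, the matrix $C_n$ is positive definite for large $n$, with $\|C_n^{-1}\|_p\le2\|1/f\|_W$. This gives the first assertions.

If $2N\ge n$, then $W_n^{(N)}=0$. Otherwise let $g$ be the $N$th partial sum of $f$. The matrix $U=A_n(g)-\Omega_n(g)$ satisfies $U=\chi_NU\chi_N$, so $\|W_n^{(N)}\|_p\le2\|B_n-U\|_p$. Now
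$$B_n-U=A_n(f-g)-\Omega_n(f-g)+(\Omega_n(f)-C_n),$$
and (1) follows from (3).

Moreover, $C_n=\Omega_n(\tilde f)$, where $\tilde f$ is a partial sum of $f$, the mean of two partial sums, or a Fejér mean, in each case of order at least $N$. If $f\in\mathrm{Lip}_\alpha$, then $g$ and $\tilde f$ are uniformly within $cN^{-\alpha}\log2N$ of $f$. This gives (2). $\square$

From now on $n\ge n_*$. By (1), for every $\delta>0$ there is an $N$ such that
$$\|K_nx\|_p\le\delta\|x\|_p+c\|\chi_Nx\|_p\le\delta\|x\|_p+c_\delta\|x\|_\infty .\tag{4}$$
The matrix $K_n$ is self-adjoint for the inner product $\langle x,y\rangle=y^*C_nx$, and the spectrum of $I+K_n$ lies in $[1/c,c]$. Let $s_1\ge s_2\ge\cdots$ be the moduli of the eigenvalues of $K_n$. Applying (4) on the kernel of $\chi_N$ gives $s_{2N+1}\le c\delta$. Thus $s_j\to0$ uniformly in $n$, which is the clustering theorem of [2].

We next recall some standard facts about the iteration; see van der Sluis and van der Vorst [12]. The error after $q$ steps is $e_q=P_q(K_n)e_0$, where $P_q$ minimizes the $A_n$-norm of this vector among polynomials of degree at most $q$ with $P_q(-1)=1$. Unless the solution was reached at an earlier step,
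$$P_q(z)=\prod_{j=1}^q\frac{\xi_j-z}{1+\xi_j}.\tag{5}$$
Here the Ritz values $\xi_j$ are the eigenvalues of the compression of $K_n$, with respect to $\langle\cdot,\cdot\rangle$, to the $q$-dimensional Krylov space generated by $(I+K_n)e_0$. The Ritz vector for $\xi_j$ is
$$y_j=\prod_{i\ne j}(K_n-\xi_i)\,(I+K_n)e_0.\tag{6}$$
We order the $\xi_j$ by decreasing modulus. The minimax principle then gives $|\xi_j|\le s_j$ and $1+\xi_j\ge1/c$.

Let $E_p(q,n)$ be the supremum of $\|e_q\|_p/\|e_0\|_p$ over nonzero $e_0\in\mathbb C^n$. We say that the method is *superlinear in $l_p$* if for every $\epsilon>0$ there is a $c_\epsilon$ such that
$$E_p(q,n)\le c_\epsilon\,\epsilon^q\tag{7}$$
for all $q\ge0$ and $n\ge n_*$. A comparison polynomial vanishing at the $q$ eigenvalues of largest modulus gives $E_2(q,n)\le c^qs_1\cdots s_q$. Hence (7) holds for $p=2$, as in [2].

## 3. Superlinear Convergence in $l_p$.

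For $p\le2$ no smoothness is needed, because the Ritz values are clustered at least as well as the eigenvalues.

**Theorem 1.** *Let $f$ be a positive function in the Wiener class and $1\le p\le2$. Then the method is superlinear in $l_p$.*

**Proof:** We may assume $e_q\ne0$. Fix $0<\delta<1$, and choose $m$ so that for all $n$ at most $m$ of the $s_j$ exceed $\delta$. For each $n$ there is a $\varrho\in[2\delta,3\delta]$ at distance at least $\delta/(2m+2)$ from every $s_j$. By (4),
$$\delta\|x\|_p\le\|(z-K_n)x\|_p+c_\delta\|x\|_2,\qquad |z|\ge2\delta.\tag{8}$$

For $|z|=\varrho$ and $x=(z-K_n)^{-1}e_0$, self-adjointness gives $\|x\|_2\le c_\delta\|e_0\|_2\le c_\delta\|e_0\|_p$. Hence $\|x\|_p\le c_\delta\|e_0\|_p$ by (8). On the same circle, (5) gives
$$|P_q(z)|\le c^q\prod_{j\le q}(3\delta+s_j)\le c_\delta(c\delta)^q .$$
The component of $e_q$ belonging to the eigenvalues inside the circle is
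$$\frac1{2\pi i}\oint_{|z|=\varrho}P_q(z)(z-K_n)^{-1}e_0\,dz ,$$
so its $l_p$ norm is at most $c_\delta(c\delta)^q\|e_0\|_p$.

The rest of $e_q$ is the sum of at most $m$ components $v$, each lying in an eigenspace whose eigenvalue has modulus greater than $2\delta$. By (8), and by (7) for $p=2$,
$$\|v\|_p\le c_\delta\|v\|_2\le c_\delta\|e_q\|_2\le c_\delta\delta^q\|e_0\|_p .$$
Since $c$ does not depend on $\delta$, (7) follows. $\square$

*Remark:* The proof also applies to the polynomial $P$ of the form (5) whose zeros are the $q$ eigenvalues of largest modulus. It gives $\|P(K_n)\|_1\le c_\epsilon\epsilon^q$. Since $P(K_n)=C_n^{-1}P(K_n)^*C_n$, the same bound holds in $l_\infty$. Thus the Krylov spaces always contain superlinearly accurate approximations in the maximum norm. The failures found below come from the choice that the method makes within these spaces.

Now let $p>2$, and write $\|\cdot\|_{p\to s}$ for the operator norm from $l_p$ to $l_s$. For $q\ge r$, compare $e_q$ with the result of $q-r$ steps started from the error $(-K_n)^re_0$. The minimizing property of $P_q$ and the inequality $\|e_q\|_p\le\|e_q\|_2$ give
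$$E_p(q,n)\le c\,E_2(q-r,n)\,\|K_n^r\|_{p\to2}.\tag{9}$$

**Theorem 2.** *Let $f$ be a positive function in the Wiener class. Suppose that either*

*(a) $2<p<\infty$ and $f$ is Hölder continuous, or*

*(b) $p=\infty$, and $f\in\mathrm{Lip}_\alpha$ for some $\alpha>\frac12$ or $\sum|k|^\gamma|a_k|<\infty$ for some $\gamma>0$.*

*Then there is an $r$, independent of $n$, such that $E_p(q+r,n)\le cE_2(q,n)$ for all $q$. In particular, the method is superlinear in $l_p$.*

**Proof:** By (9) it suffices to bound $\|K_n^r\|_{p\to2}$ for some $r$. The first $r$ steps do not affect (7), since $E_p(q,n)\le c^q$ by (5). Write
$$B_n=\chi_1B_n\chi_1+\sum_{j\ge1}\bigl(W_n^{(2^{j-1})}-W_n^{(2^j)}\bigr)\chi_{2^j}.\tag{10}$$
If $f\in\mathrm{Lip}_\alpha$, then (2) yields
$$\|K_nx\|_2\le c\sum_{j\ge0}(j+1)2^{-j\alpha}\|\chi_{2^j}x\|_2 .\tag{11}$$
Since $\|\chi_Nx\|_2\le(2N)^{1/2-1/s}\|x\|_s$, we get $\|K_n\|_{s\to2}\le c$ whenever $2<s\le\infty$ and $\frac12-\frac1s<\alpha$. This settles the case $\alpha>\frac12$.

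For (a), fix a finite $s$ of this kind. The Riesz–Thorin theorem and the bound $\|K_n\|_\infty\le\kappa$ give $\|K_n\|_{t\to2t/s}\le c$ for $t\ge s$. Hence $\|K_n^r\|_{p\to2}\le c$ as soon as $2(s/2)^r\ge p$.

Finally, suppose that $\sum|k|^\gamma|a_k|<\infty$, where we may take $\gamma\le1$. Then $f\in\mathrm{Lip}_\gamma$ and $\tau(N)\le cN^{-\gamma}$. For a finite $s>\max(2,1/\gamma)$, (1) and (10) give
$$\|K_n\|_{\infty\to s}\le c\sum_{j\ge0}2^{-j\gamma}2^{j/s}\le c .$$
We then apply the bound from case (a) with $p=s$. $\square$

*Remark:* The smoothness assumption in Theorem 3 of [2] implies $|a_k|\le c|k|^{-l-1}$ with $l>0$, so (b) applies. The factorial rate proved there for $S_n$ therefore holds entry by entry: $E_\infty(2q+r,n)\le c^q((q-1)!)^{-2l}$ for large $n$.

## 4. The Necessity of Hölder Continuity.

For a matrix $X$ and a vector $u$, define
$$\Delta_p(q,X,u)=\min\{\|\pi(X)u\|_p:\ \pi\text{ monic of degree }q\}.$$
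Suppose $\|X\|_p\le\kappa$. If $|\xi|>2\kappa$, then $\|Xy\|_p\le\|(X-\xi)y\|_p$ for all $y$. The minimum is therefore attained by a polynomial whose zeros all have modulus at most $2\kappa$. We call such monic polynomials *admissible*. When $\Delta_2$ is large, the Ritz values stay near zero and miss the outlying eigenvalues:

**Lemma 2.** *If $\Delta_2(q,K_n,e_0)>0$, then for every $\delta>0$ the Ritz values at step $q$ satisfy*
$$|\xi_j|\le\delta+\frac{c_\delta(2\kappa)^q\|e_0\|_\infty}{\Delta_2(q,K_n,e_0)} .$$

**Proof:** No nonzero polynomial in $K_n$ of degree at most $q$ annihilates $e_0$, so (5) and (6) apply. The vector $y_j$ equals $\pi(K_n)e_0$ with $\pi$ monic of degree $q$. Thus $\|y_j\|_2\ge\Delta_2(q,K_n,e_0)$, while $\|y_j\|_\infty\le(2\kappa)^q\|e_0\|_\infty$. As
$$|\xi_j|=\frac{|\langle K_ny_j,y_j\rangle|}{\langle y_j,y_j\rangle}\le c\,\frac{\|K_ny_j\|_2}{\|y_j\|_2},$$
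the lemma follows from (4) with $p=2$. $\square$

We now let $n\to\infty$. Similar limits appear in [3] for the eigenvalues and in Strohmer [11] for inverses of circulants. Relabel each index $i\ge n/2$ as $i-n$, so that the two ends of a vector meet between the labels $-1$ and $0$. Let $L=(a_{i-j})_{i,j\in\mathbb Z}$. Let $B$ have the entry $-a_{i-j}$ when exactly one of $i,j$ is negative, and $0$ otherwise. Put $K=L^{-1}B$.

With these labels, $C_n\to L$ and $B_n\to B$ entrywise, and (1) holds for $B$ as well. Also $\|C_n^{-1}-\Omega_n(1/f)\|_\infty\to0$ by (3). These facts and dominated convergence give:

(i) If vectors $x_n\in\mathbb C^n$ are bounded in $l_\infty$ and tend to $x$ entrywise, then the $K_nx_n$ are bounded in $l_\infty$ and tend to $Kx$ entrywise.

Next, $K$ is the sum of $L^{-1}\chi_NB\chi_N$, which has finite rank and range in $l_1$, and an operator of norm at most $c\tau(N)$ on every $l_p$. Taking $N$ large and using a Neumann series, we obtain:

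(ii) If $x\in l_\infty$, $\xi\ne0$ and $(K-\xi)x\in l_p$, then $x\in l_p$.

On $l_2$ the operator $K$ is compact, and it is self-adjoint for the inner product $y^*Lx$. If $f$ is not constant, its spectral radius $\rho$ is positive. It then has an eigenvector $v$ with eigenvalue $\pm\rho$, and $v\in l_1$ by (ii).

**Lemma 3.** *Suppose that the initial errors are bounded in $l_\infty$ and tend entrywise to $u$ along a sequence of orders $n\to\infty$. Suppose that $K^ru\notin l_2$ for all $r\ge0$. Then for each fixed $q$, along this sequence, $P_q(z)\to(-z)^q$ and $e_q\to(-K)^qu$ entrywise.*

**Proof:** By (ii), $\pi(K)u\notin l_2$ for every monic $\pi$. If $\Delta_2(q,K_n,e_0)$ were bounded along a subsequence, admissible minimizers would converge along a further subsequence to a monic $\pi$. Then (i) and Fatou's lemma would give $\pi(K)u\in l_2$. So $\Delta_2(q,K_n,e_0)\to\infty$, and all the Ritz values tend to zero by Lemma 2. The conclusions follow from (5) and (i). $\square$

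**Lemma 4.** *If $K^r$ is bounded from $l_p$ to $l_2$ for some $r\ge1$ and some $2<p\le\infty$, then $f\in\mathrm{Lip}_\gamma$ with $\gamma=(\frac12-\frac1p)/r$.*

**Proof:** The spectral theorem and Hölder's inequality give, for $x\in l_2$,
$$\|Bx\|_2\le c\|K^rx\|_2^{1/r}\|x\|_2^{1-1/r}\le c\|x\|_p^{1/r}\|x\|_2^{1-1/r}.$$
Let $x$ and $y$ be the restrictions of the sequence $(e^{ij\theta})_j$ to $-N\le j<0$ and to $0\le j<N$, respectively. Then $|y^*Bx|\le cN^{1-\gamma}$. On the other hand,
$$y^*Bx=-\sum_{k=1}^{2N-1}\min(k,2N-k)\,a_ke^{-ik\theta}.$$
Hence the Fejér means $\sigma_N=\sum_{|k|<N}(1-|k|/N)a_ke^{-ik\theta}$ satisfy
$$|\sigma_{2N}(\theta)-\sigma_N(\theta)|=N^{-1}|\mathrm{Re}\,y^*Bx|\le cN^{-\gamma}.$$
Summing over $N,2N,4N,\dots$ gives $\max|f-\sigma_N|\le cN^{-\gamma}$. By Bernstein's inverse theorem, $f\in\mathrm{Lip}_\gamma$. $\square$

**Theorem 3.** *Let $f$ be a positive function in the Wiener class that is not Hölder continuous, and let $2<p\le\infty$. There is a dense $G_\delta$ set of $u\in l_p(\mathbb Z)$ with the following property. If $e_0=(u_i)_{-n/2\le i<n/2}$, then for every fixed $q$,*
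$$\lim_{n\to\infty}P_q(z)=(-z)^q,\qquad\liminf_{n\to\infty}\|e_q\|_p\ge c_u\,\rho^q .$$

**Proof:** The sets $\{u\in l_p:\|K^ru\|_2\le m\}$, $r,m\ge1$, are closed by Fatou's lemma. They are convex and symmetric, so by Lemma 4 they have no interior. The hyperplane $v^*Lu=0$ is also closed and has no interior. By Baire's theorem, the complement of the union of these sets is a dense $G_\delta$.

For $u$ in this complement, Lemma 3 applies. Since $v^*LK^qu=(\pm\rho)^qv^*Lu$, we get
$$\liminf_{n\to\infty}\|e_q\|_p\ge\|K^qu\|_\infty\ge\rho^q\,\frac{|v^*Lu|}{\|Lv\|_1}.\qquad\square$$

The polynomial $(-z)^q$ is that of the stationary iteration $x\mapsto x+C_n^{-1}(b-A_nx)$. The lower bound contradicts (7) for $\epsilon<\rho$. Together with Theorem 2, this proves

**Corollary.** *Let $f$ be a positive function in the Wiener class and $2<p<\infty$. The method is superlinear in $l_p$ if and only if $f$ is Hölder continuous.*

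## 5. The Delay in the Maximum Norm.

For $p=\infty$, Hölder continuity is still necessary, but we will see in §6 that it is not sufficient. We first bound the number of steps that can pass before (7) takes effect. Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to obtain a number at most $1$. Put
$$d_\alpha(n)=\frac{\log\log n}{\log\beta}\quad\text{with}\quad\beta=\frac1{1-2\alpha}\quad(0<\alpha<\tfrac12),\qquad d_{1/2}(n)=\log^*n .$$

**Theorem 4.** *Let $f$ be a positive function in the Wiener class, and let $\epsilon,\eta>0$.*

*(a) For $2<p\le\infty$, we have $E_p(q,n)\le c_{\epsilon,\eta}\,\epsilon^q$ whenever $q\ge\eta\log n$.*

*(b) If $f\in\mathrm{Lip}_\alpha$ with $0<\alpha\le\frac12$, then $E_\infty(q,n)\le c_{\epsilon,\eta}\,\epsilon^q$ whenever $q\ge(1+\eta)d_\alpha(n)$.*

**Proof:** In (a) we have $E_p(q,n)\le\sqrt n\,E_2(q,n)\le e^{q/(2\eta)}E_2(q,n)$, and we apply (7) for $p=2$.

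For (b), suppose that $\|x\|_\infty\le1$ and $\|x\|_2\le\Lambda$, with $\Lambda\ge2$. Then $\|\chi_{2^j}x\|_2\le\min(2^{(j+1)/2},\Lambda)$. Splitting the sum in (11) at $2^j=\Lambda^2$, we get
$$\|K_nx\|_2\le c\Lambda^{1-2\alpha}\log^2\Lambda .$$
Let $\Lambda_r=\kappa^{-r}\|K_n^r\|_{\infty\to2}$, so that $\Lambda_0=\sqrt n$. The matrix $K_n/\kappa$ is a contraction in $l_2$ and in $l_\infty$. Hence $\Lambda_r$ is nonincreasing, and
$$\Lambda_{r+1}\le c\Lambda_r^{1-2\alpha}\log^2\Lambda_r\qquad\text{if }\Lambda_r\ge2 .$$
As long as $\Lambda_r$ exceeds a constant $c_\eta$, this implies
$$\log\Lambda_{r+1}\le\beta^{-1/(1+\eta/2)}\log\Lambda_r\quad(\alpha<\tfrac12),\qquad\Lambda_{r+1}^{1/3}\le\log\bigl(\Lambda_r^{1/3}\bigr)\quad(\alpha=\tfrac12).$$
In both cases $\Lambda_r\le c_\eta$ for $r=\lfloor(1+\eta/2)d_\alpha(n)\rfloor$.

If $q\ge(1+\eta)d_\alpha(n)$, then $q-r\ge\eta q/(2+2\eta)$. By (9), for every $0<\delta<1$,
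$$E_\infty(q,n)\le c_{\delta,\eta}\,\delta^{q-r}\kappa^r\le c_{\delta,\eta}\bigl(\kappa\,\delta^{\eta/(2+2\eta)}\bigr)^q .$$
Taking $\delta$ small proves (b). $\square$

## 6. The Sharpness of the Delay.

Neither part of Theorem 4 can be improved, and in (b) even the leading constant is exact.

**Theorem 5.** *In each of the following cases there are a positive $f$ in the Wiener class, a constant $c>0$, orders $n_\nu\to\infty$, integers $Q_\nu$, and nonzero initial errors of order $n_\nu$ such that*
$$\|e_q\|_p\ge c\,4^q\|e_0\|_p,\qquad0\le q\le Q_\nu.\tag{12}$$

*(a) Given $2<p\le\infty$ and any sequence $\omega_n\to0$, we can have $Q_\nu\ge\omega_{n_\nu}\log n_\nu$.*

*(b) Given $p=\infty$ and $0<\alpha\le\frac12$, we can have $f\in\mathrm{Lip}_\alpha$ and $Q_\nu\ge(1-1/\nu)\,d_\alpha(n_\nu)$.*

We first produce a large outlying eigenvalue. Let $g_0=2-2\cos\theta$, and let $x_i=x_{-1-i}=\max(1-i/10,0)$ for $i\ge0$. For the function $g_0$ we have $x^*Bx=2$ and $x^*Lx=1/5$. Hence there is an $\eta_0>0$ such that $x^*Bx>9x^*Lx$ whenever
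$$f>0,\qquad\|f-g_0\|_W\le3\eta_0.\tag{13}$$
For such $f$ we have $\rho>9$, and $K_n$ has an eigenvalue $\mu_n>9$ for all large $n$.

**Lemma 5.** *Let $f$ satisfy (13) and $2<p\le\infty$. There are $\Gamma,c>0$ such that the following holds for large $n$ and all $Q\ge1$. If $\Delta_2(Q,K_n,u)\ge\Gamma^Q$ for some $u$ with $\|u\|_p\le1$, then some $e_0\ne0$ has $\|e_q\|_p\ge c4^q\|e_0\|_p$ for all $q\le Q$.*

**Proof:** Let $K_nv_n=\mu_nv_n$ with $\langle v_n,v_n\rangle=1$. By (4) in $l_1$ with $\delta=1$, we have $\|v_n\|_1\le c$. Choose the sign in $e_0=u\pm v_n$ so that $|\langle e_0,v_n\rangle|\ge1$. Then $\|e_0\|_\infty\le\|e_0\|_p\le c$. Using an admissible minimizer, we find for large $\Gamma$ that
$$\Delta_2(Q,K_n,e_0)\ge\Gamma^Q-c(3\kappa)^Q\ge\tfrac12\Gamma^Q .$$
Since $\Delta_2(Q,K_n,e_0)\le\kappa^{Q-q}\Delta_2(q,K_n,e_0)$, it follows that $\Delta_2(q,K_n,e_0)\ge\frac12\Gamma^q$ for $q\le Q$.

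By Lemma 2 with $\delta=\frac12$, all Ritz values at the steps $1\le q\le Q$ are at most $1$, provided $\Gamma$ is large. Thus $|P_q(\mu_n)|\ge4^q$ by (5), and
$$4^q\le|\langle e_q,v_n\rangle|\le\|C_nv_n\|_1\|e_q\|_\infty\le c\|e_q\|_p.\qquad\square$$

We will also use the following telescoping estimate. If $\|X\|_\infty,\|X'\|_\infty\le\kappa$ and $\pi$ is admissible of degree $Q$, then for any matrix $J$,
$$\|J\pi(X)-\pi(X')J\|_\infty\le Q(3\kappa)^{Q-1}\|JX-X'J\|_\infty.\tag{14}$$

**Proof of Theorem 5:** Let $f_0=g_0+2\eta_0$ and $n_0=2$. We construct $f_\nu=f_{\nu-1}+h_\nu$ inductively. Here $h_\nu$ is a real cosine polynomial with frequencies in $[n_{\nu-1},n_\nu)$ and $\|h_\nu\|_W\le2^{-\nu}\eta_0$. In case (b) we also require $[h_\nu]_\alpha\le2^{-\nu}$.

The limit $f$ then satisfies (13), and in case (b) it belongs to $\mathrm{Lip}_\alpha$. The matrices of order $n_\nu$ involve only the $a_k$ with $|k|<n_\nu$, so they are the same for $f$ and $f_\nu$. By Lemma 5, after discarding finitely many $\nu$, it suffices to arrange at stage $\nu$ that
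$$\Delta_2(Q,K_n,u)\ge\nu^Q\quad\text{for some }u\text{ with }\|u\|_p\le1,\tag{15}$$
where $n=n_\nu$ and $Q=Q_\nu$ are related as in (a) or (b).

Write $g=f_{\nu-1}$ and $h=h_\nu$. The function $g$ is a positive, nonconstant trigonometric polynomial. Until the end of the proof, $A_n$, $B_n$, $C_n$ and $K_n$ refer to $g+h$, and constants may depend on $g$ but not on $Q$ or $n$. We always take $\|h\|_W\le1/(4\|1/g\|_W)$. The proof of Lemma 1 then bounds $C_n^{-1}$ and $K_n$ in all $l_p$ norms, for large $n$, by constants $c$ and $\kappa$ that depend only on $g$.

*Case (a).* Fix a small $t>0$, on which the constants may now also depend. Let $h=2t\cos N\theta$, $n=3N$ and $t'=w(\frac13)t$. Consider the block vector
$$x(\theta)=(y,0,-y),\qquad y=(e^{ij\theta})_{0\le j<N}.$$
It satisfies $A_n(h)x=0$ and $C_n(h)x=-t'x$. The vectors $A_n(g)x$ and $\Omega_n(g)x$ differ from $g(\theta)x$ in a bounded number of entries, and $\|C_n(g)-\Omega_n(g)\|_2\le c/n$ by (3). Therefore
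$$\|(K_n-\mu(\theta))x(\theta)\|_2\le c,\qquad\mu(\theta)=\frac{t'}{g(\theta)-t'}.\tag{16}$$

The range of $\mu$ is an interval of some length $\ell>0$. Choose $\theta_0,\dots,\theta_Q$ so that the values $\mu(\theta_j)$ are equally spaced with step $\ell/Q$. Since $\mu$ is Lipschitz, the $\theta_j$ are at least $1/(cQ)$ apart on the circle. So $|x(\theta_j)^*x(\theta_k)|\le cQ$ for $j\ne k$. If $N\ge cQ^2$, the Gram matrix of these vectors is at least $NI$.

Let $\pi$ be admissible of degree $Q$. Its $Q$th difference with step $\ell/Q$ equals $Q!(\ell/Q)^Q$, so $\max_j|\pi(\mu(\theta_j))|\ge(\ell/2e)^Q$. By (16) and telescoping,
$$\|\pi(K_n)x(\theta_j)-\pi(\mu(\theta_j))x(\theta_j)\|_2\le c^Q .$$
Hence $u=(Q+1)^{-1}n^{-1/p}\sum_jx(\theta_j)$ satisfies $\|u\|_p\le1$ and
$$\Delta_2(Q,K_n,u)\ge c^{-Q}N^{1/2-1/p}-c^Q .$$
Take $N=G^Q$, where $G$ is a large integer independent of $Q$. Then (15) holds for all large $Q$. For large $Q$ we also have $N\ge n_{\nu-1}$ and $Q\ge\log n/\log3G\ge\omega_n\log n$.

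*Case (b).* We use the Rudin–Shapiro signs $\varepsilon_k=\pm1$, for which $|\sum_{0\le k<2^j}\varepsilon_ke^{ik\theta}|\le2^{(j+1)/2}$; see Rudin [9]. Let
$$\psi_j(\theta)=2^{1-j}\sum_{0\le k<2^j}\varepsilon_k\cos(2^j+k)\theta .$$
By Bernstein's inequality, $|\psi_j(\theta)-\psi_j(\theta')|\le c2^{-j/2}\min(1,2^j|\theta-\theta'|)$. It follows that
$$[\psi_j]_\alpha\le c2^{j(\alpha-1/2)},\qquad[\psi_1+\dots+\psi_j]_{1/2}\le c .$$

For large $Q$ put $t=Q^{-2Q}$ and $m=Q^{8Q^2}$. Starting from $N_1=m$, define $j_s$, $\phi_s$ and $N_{s+1}$ for $s=1,\dots,Q$ as follows.

- If $\alpha<\frac12$, let $j_s$ be the least integer with $2^{j_s(1/2-\alpha)}\ge N_s^\alpha$, and let $\phi_s=\psi_{j_s}$.
- If $\alpha=\frac12$, let $j_s=\lceil\sqrt{N_s}\,\rceil$ and $\phi_s=(\psi_1+\dots+\psi_{j_s})/j_s$.
- In both cases let $N_{s+1}=4Q\,2^{j_s}N_s$.

Set
$$H(\theta)=\frac1Q\sum_{s=1}^Q\phi_s(N_s\theta),\qquad h=tH,\qquad n=N_{Q+1}/t .$$
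Then $\|H\|_W=2$ and $[H]_\alpha\le c$. The set $F_s$ of positive frequencies of the $s$th summand consists of multiples of $N_s$ in $[N_s,N_{s+1}/(2Q))$. The coefficients $H_k=H_{-k}$ are real, and $\sum_{k\in F_s}|H_k|=1/Q$. Thus $h$ meets the requirements of the induction when $Q$ is large.

Let us check the size of $n$. If $\alpha<\frac12$, then $N_{s+1}\le8QN_s^\beta$, and so $\log n\le c\beta^QQ^3$. If $\alpha=\frac12$, then $N_{s+1}\le e^{N_s}$ and $n\le e^{N_{Q+1}}$, and so $\log^*n\le Q+1+\log^*m$. In both cases $d_\alpha(n)\le Q+c\log Q$. Hence $Q\ge(1-1/\nu)d_\alpha(n)$ for large $Q$.

To prove (15), we first consider $Y=A_n(H)-\Omega_n(H)$. With the labels of §4, its $(i,j)$ entry is $-H_{i-j}$ if exactly one of $i,j$ is negative, and is zero otherwise. So $(Y^q)_{0,i}$ is a sum over the paths of $q$ steps from $0$ to $i$ that alternate between nonnegative and negative labels. The steps are taken from the sets $\pm F_s$. Consider the endpoints
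$$i=\sum_{s=1}^Q(-1)^sk_s,\qquad k_s\in F_s.\tag{17}$$

Suppose that a path of at most $Q$ steps ends at such an $i$, and let $D_s$ be the sum of its steps from $\pm F_s$. The numbers $D_s-(-1)^sk_s$ add up to zero. The $s$th is a multiple of $N_s$ and has modulus less than $N_{s+1}$. Reducing modulo $N_2,N_3,\dots$ in turn, we see that they all vanish. Hence the path has exactly $Q$ steps, namely the $(-1)^sk_s$ in some order.

In particular, $i$ determines the $k_s$, and all paths of $Q$ steps to $i$ have the same weight $(-1)^Q\prod_sH_{k_s}$. There is at least one such path, obtained by taking the steps in the order $s=1,\dots,Q$.

Divide the indices into consecutive blocks of length $m$. Let $u$ equal the sign of the above weight on the block beginning at each point (17), and let it vanish on the other blocks. All paths from $0$ end at multiples of $m$. Thus $(Y^qu)_0=0$ for $q<Q$, while
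$$(Y^Qu)_0\ge\prod_{s=1}^Q\sum_{k\in F_s}|H_k|=Q^{-Q}.$$
It follows that
$$\Delta_\infty(Q,Y,u)\ge Q^{-Q}.\tag{18}$$

We pass from $Y$ to $K_n$ in two steps. First let
$$\tilde C=g(0)I+tC_n(H),\qquad\tilde B=t\bigl(A_n(H)-C_n(H)\bigr),\qquad\tilde K=\tilde C^{-1}\tilde B .$$
The degree of $H$ is less than $tn$, so $\|C_n(H)-\Omega_n(H)\|_\infty\le4t$. Hence $X=(g(0)/t)\tilde K$ satisfies $\|X-Y\|_\infty\le ct$, and for large $Q$ both $X$ and $Y$ have $l_\infty$ norm at most $5$. By (18), and by (14) with $J=I$ and $5$ in place of $\kappa$,
$$\Delta_\infty(Q,X,u)\ge Q^{-Q}-cQ\,15^Qt\ge\tfrac12Q^{-Q}.$$
Rescaling gives, for large $Q$,
$$\Delta_\infty(Q,\tilde K,u)\ge\tfrac12\Bigl(\frac t{g(0)Q}\Bigr)^Q\ge Q^{-3Q^2}.\tag{19}$$

Second, let $J$ replace a vector by its mean on each block. Then $Ju=u$, and $\|x\|_2\ge\sqrt m\,\|Jx\|_\infty$ for all $x$. Since all frequencies of $H$ are multiples of $m$, the matrix $J$ commutes with $A_n(H)$ and $C_n(H)$.

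Each row of $J(A_n(g)-g(0)I)$ and of $J(\Omega_n(g)-g(0)I)$ has a bounded number of nonzero entries, near the ends of the block, and these are of size at most $c/m$. Together with (3), this gives
$$\|JC_n-\tilde CJ\|_\infty+\|JB_n-\tilde BJ\|_\infty\le c/m .$$
From the identity
$$JK_n-\tilde KJ=\tilde C^{-1}\bigl[(JB_n-\tilde BJ)-(JC_n-\tilde CJ)K_n\bigr]$$
we get $\|JK_n-\tilde KJ\|_\infty\le c/m$. By (14) and (19), every admissible $\pi$ of degree $Q$ satisfies
$$\|\pi(K_n)u\|_2\ge\sqrt m\,\bigl(Q^{-3Q^2}-c^Q/m\bigr)\ge\tfrac12Q^{Q^2}$$
for large $Q$. This proves (15). $\square$

Table 1 lists the resulting bounds on the number of steps needed to reduce every initial error by a fixed factor. Once the tolerance is below the constant in (12), each unbounded entry is sharp in the sense of Theorem 5.

| Further assumption on $f$ | $1\le p\le2$ | $2<p<\infty$ | $p=\infty$ |
|---|---|---|---|
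| none | $O(1)$ | $o(\log n)$ | $o(\log n)$ |
| $\mathrm{Lip}_\alpha$, $\alpha<\frac12$ | $O(1)$ | $O(1)$ | $(1+o(1))\log\log n/\log\frac1{1-2\alpha}$ |
| $\mathrm{Lip}_{1/2}$ | $O(1)$ | $O(1)$ | $(1+o(1))\log^*n$ |
| $\mathrm{Lip}_\alpha$, $\alpha>\frac12$ | $O(1)$ | $O(1)$ | $O(1)$ |

Table 1. Step Counts in $l_p$ for Positive $f$ in the Wiener Class

## 7. An Example.

The experiments in [2] use the vector $\mathbf 1$ of all ones as right hand side, a zero initial guess, and coefficients of size $k^{-1.1}$. Such coefficients satisfy the condition of Theorem 2(b). We keep the right hand side and the initial guess, but take
$$f(\theta)=2-2\cos\theta+\eta\Bigl(1+\sum_{k\ge2}\frac{1-\cos k\theta}{k\log^2k}\Bigr),$$
with $\eta>0$ so small that (13) holds. We claim that for every fixed $q\ge1$,
$$\lim_{n\to\infty}\frac{\|A_ne_q\|_2}{\|A_ne_0\|_2}=0,\qquad\text{but}\qquad\liminf_{n\to\infty}\frac{\|e_q\|_\infty}{\|e_0\|_\infty}\ge c\,9^q.\tag{20}$$

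We have $a_k\le0$ for $k\ne0$ and $f(0)=\eta$. By diagonal dominance, $e_0=A_n^{-1}\mathbf 1$ satisfies $\|e_0\|_\infty\le1/\eta$. Also $\|e_0\|_2\ge\sqrt n/c$. The minimizing property gives $\|e_q\|_2\le c\|K_ne_0\|_2$, so the first limit follows from (4).

For the second, note that the $N$th partial sum of $f$ at $\theta=0$ has error asymptotic to $\eta/\log N$. So $f$ is not Hölder continuous. The matrices $L^{-1}$ and $B$ have nonnegative entries, and hence so does $K$. If $K^r\mathbf 1$ were in $l_2$, then $K^r$ would be bounded from $l_\infty$ to $l_2$, contrary to Lemma 4.

Every sequence of orders has a subsequence along which $e_0$ converges entrywise to some $u$. By (i), $(I+K)u=\mathbf 1/\eta$, so $K^ru\notin l_2$ for all $r$. Lemma 3 now shows that $e_q\to(-K)^qu$ entrywise. Finally,
$$\|K^qu\|_\infty\ge c\|K^q\mathbf 1\|_\infty=c\|K^q\|_\infty\ge c\rho^q\ge c\,9^q,$$
which proves (20).

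Thus, for any fixed large $q$ and all sufficiently large $n$, the usual residual test reports convergence at step $q$, although the largest entry of the error has grown exponentially. This is an asymptotic statement. We have made no numerical experiments, and we do not estimate the order $n$ at which the effect first becomes visible.
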